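\documentclass[11pt,oneside]{article}
\usepackage{amsthm, amsmath, amssymb, hyperref}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\P{\mathbb{P}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Leb}{\mathrm{Leb}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Stability in stochastic hypergraph matching: Harris recurrence and its arithmetic obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Bu\v{s}i\'c characterised the stability of stochastic matching on hypergraphs with real weights and batch arrivals, in the sense of returning to a compact set in finite expected time. We determine when this can be strengthened to positive Harris recurrence.

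For arbitrary real weights and i.i.d.\ batches, with no moment assumption, the answer consists of two conditions. The batch law must be spread out on a group attached to the model, and a drift condition must hold for certain additive maps that need not be continuous. If both hold, a randomised stationary policy is positive Harris recurrent; when some weights are negative, we assume an explicit initial stock in the classes without arrivals. If either fails, then under every policy the time-averaged law of the buffer becomes singular to any fixed probability measure.

When there are finitely many possible batches and the data lie in a number field of degree $D$, the conservation equation has to hold for all Galois conjugates at once. If moreover the weights are non-negative and the criterion fails, no policy converges in Wasserstein distance at rate $t^{-(D-1)-\varepsilon}$. For each $D \geq 2$, some such model attains the rate $t^{-(D-1)}$. We also give a continuous-time version of the criterion.
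\end{abstract}

\section{Introduction}

In a stochastic matching model on a weighted hypergraph, items of finitely many classes arrive in i.i.d.\ batches and wait in a buffer. A matching of type $e$ removes $e_v$ items of each class $v$. The weights $e_v$ are real numbers, and a negative weight stands for production. Nguyen and Bu\v{s}i\'c \cite{II, IV} studied this model for batches with a finite second moment. Their stability criterion is that the weight matrix $G$ be surjective and that the conservation equation $G\lambda = \bar\mu$, where $\bar\mu$ is the mean batch, have a positive solution.

\subsection{Two notions of stability}

With real weights the buffer may never be empty, so \cite{II} calls a policy stable if the buffer returns to a compact set in finite expected time. Section 2.3 of that paper names positive Harris recurrence as the proper analogue of positive recurrence, but does not require it. Harris recurrence is the usual notion of stability for queueing networks with a general state space \cite{Dai}. It is what provides regeneration, coupling, and convergence to a steady state in total variation.

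We ask for which models the results of \cite{II} can be improved to this stronger conclusion. One might expect that some randomisation in the policy always suffices. It does not, even when items arrive one at a time.

\subsection{An example}
\label{subsection: example}

Take two classes. At each step one item arrives, of the first class with probability $p \in (0,1)$. The matching types are the columns of
\[
G = \begin{pmatrix} \sqrt2 & 0 & 2-\sqrt2 & 3-2\sqrt2 \\ 0 & \sqrt2 & 2-\sqrt2 & 2-\sqrt2 \end{pmatrix}.
\]
The first two types keep the buffer in $[0,\sqrt2)^2$ for every $p$, so the model is stabilisable.

Starting from an empty buffer, each queue has the form $a + b\sqrt2$ with $a, b \in \Z$. Call $a$ its rational part, and subtract the rational part of the second queue from that of the first. No matching increases this difference, and an arrival changes it by $2p-1$ on average. If $p < 1/2$, it tends to $-\infty$ under every policy, so every buffer state is visited only finitely often. We will see that a positive Harris recurrent policy exists exactly when
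\[
1/2 < p < 3/5.
\]

\subsection{Literature review}

\subsubsection{Matching models}

On graphs \cite{BGM, MM} and on hypergraphs with non-negative integer weights \cite{I, Mathieu}, the state space is a lattice and the known criteria already give positive recurrence. For real weights, the linear algebraic criterion is stated in \cite[Theorem 5.1]{II} for non-negative weights and in \cite[Theorem 5.1]{IV} in general. The latter paper also gives a dual form, \texttt{HYP-NCOND}, in terms of linear forms that have constant sign on the hyperedges. It attributes the single-arrival version to Verm\`es.

Our drift condition has the same shape, with additive maps in place of linear forms. Our policy starts from the idea in \cite[Lemma 5.1]{IV} of waiting until the buffer lies in the cone of the hyperedges and then rounding. In \cite[Section 2.2]{IV}, stability of a Markovian policy is identified with positive recurrence. The example above shows that the two differ for real weights. We know of no earlier criterion for the existence of a Harris recurrent policy in this model.

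\subsubsection{Random walks on groups}

Spread-out laws are classically tied to convergence in total variation. See Borda \cite{Borda} for compact groups, Prohaska \cite{Prohaska} for quotients by discrete subgroups, and Murphy \cite{Murphy} for exact coupling. Here the relevant quotient is by the group generated by the hyperedges, which is often dense. Moreover, a matching cannot be undone, which produces a second condition with no counterpart in those works.

The rigidity statement in Section \ref{section: spread} is close in spirit to Taylor's characterisation of group algebras among measure algebras \cite{Taylor}. We give a direct proof from Mackey's theorem \cite{Mackey}. Diophantine effects on weak convergence rates are known for uncontrolled walks on the circle and the torus \cite{Su, Borda2}.

\subsection{Contributions and organisation}

Section \ref{section: preliminaries} fixes the setting. The results are as follows.
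\begin{itemize}
\item In Sections \ref{section: spread} and \ref{section: prices}, we introduce Conditions \eqref{eq:spread} and \eqref{eq:drift}. If either fails, the time-averaged law of the buffer is asymptotically at total variation distance $1$ from every probability measure. This covers all policies, including those that are randomised or use the whole history.
\item In Section \ref{section: sufficiency}, we show that the two conditions yield a positive Harris recurrent policy, given an explicit initial stock if there are negative weights. This completes the main result, Theorem \ref{theorem: main}, which has no moment assumption.
\item In Section \ref{section: algebraic}, we rewrite the drift condition, under an integrability assumption, as a conservation equation in a larger space. For algebraic data and finitely many possible batches, it becomes the system of Galois conjugates of the usual equation.
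\item In Section \ref{section: rates}, for such data with non-negative weights, we bound the rate of weak convergence when the criterion fails, and show that the exponent is optimal.
\item In Section \ref{section: continuous}, we treat arrivals given by a subordinator.
\end{itemize}
Section \ref{section: conclusion} concludes.

\section{Preliminaries}
\label{section: preliminaries}

\subsection{Matching models}

Let $V$ be a finite set of classes and $E$ a finite set of matching types. We identify each $e \in E$ with the corresponding column $(e_v)_{v \in V}$ of a matrix $G \in \R^{V \times E}$, and assume that no column is zero. The batches $A(1), A(2), \ldots$ are independent copies of a vector $A$ with an arbitrary law $\mu$ on $\R_{\geq 0}^V$. Write $S(t) = A(1) + \cdots + A(t)$.

\subsection{Matching policies}

A policy is a non-decreasing $\N^E$-valued process $N$, with $N(0) = 0$, that counts the matchings of each type. Both $S$ and $N$ are adapted to a filtration $(\mathcal H_t)$ such that $A(t+1)$ is independent of $\mathcal H_t$. From an initial buffer $z \in \R_{\geq 0}^V$, the buffer at time $t$ is
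\[
Z(t) = z + S(t) - GN(t).
\]
The matchings of a time step are realised one after another, and each must leave the buffer non-negative. A policy is \emph{stationary} if $N(t) - N(t-1)$ is drawn from a fixed Borel kernel evaluated at $Z(t-1) + A(t)$. Such a policy is size-based and makes $Z$ a Markov chain.

For negative weights, \cite[Section 7]{II} assumes a large initial stock in the classes that receive no arrivals. We use an explicit version.

\begin{definition}
The initial buffer $z$ is \emph{sufficient} if $G$ is non-negative, or if $z_v \geq \sum_{e \in E} |e_v|$ for every class $v$ with $A_v = 0$ almost surely.
\end{definition}

\subsection{Stability}

\begin{definition}
A policy \emph{stabilises} the model from $z$ if, for some compact set $C$ and all $T$,
\[
\E[\min\{t \geq 0 \mid Z(T+t) \in C\} \mid \mathcal H_T] < \infty \quad \text{almost surely.}
\]
A stationary policy \emph{Harris-stabilises} the model from $z$ if $Z$ is positive Harris recurrent on some absorbing Borel set containing $z$.
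\end{definition}

We let $C$ depend on $z$. This allows for degenerate laws, such as the paired arrivals of \cite{BGM}, that confine the buffer to an affine subspace.

Write $\|\cdot\|$ for the total variation norm of a measure. For probability measures, $\dtv(\sigma, \tau) = \frac12\|\sigma - \tau\| = 1 - \|\sigma \wedge \tau\|$. The time-averaged law of the buffer is
\[
m_n = \frac1n \sum_{t=1}^n \P(Z(t) \in \cdot).
\]

We use two facts about a Markov chain with kernel $P$ \cite[Chapters 9, 10 and 13]{MT}. A set $C$ is \emph{petite} if some mixture of the kernels $P^t(x, \cdot)$ dominates a fixed non-zero measure for all $x \in C$. First, if the expected return time to a petite set $C$ is finite from every state and bounded on $C$, then the chain is positive Harris recurrent. Second, for a positive Harris recurrent chain, $m_n$ converges in total variation from every initial state.

\section{Spread-out arrivals}
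\label{section: spread}

\subsection{The first condition}

Let $\Gamma = G\Z^E$ be the group generated by the hyperedges. No policy can alter the relation $Z(t) - z - S(t) \in \Gamma$. For the buffer to converge in total variation, the arrivals must therefore converge modulo $\Gamma$.

Consider the linear subspaces of $\R^V$ that have countably many translates whose union carries $\mu$. They are closed under intersection, so there is a smallest one, which we call $W$. For example, $W = \{0\}$ for a discrete law, and $W = \R^V$ for a law with a density. If $H$ is a countable union of translates of $W$, let $\Leb_H$ be the sum of the Lebesgue measures on these translates. When $W = \{0\}$, this is the counting measure.
\begin{equation}
\label{eq:spread}
\textrm{\parbox{.8\textwidth}{For some integer $q \geq 1$, the group $H = W + q^{-1}\Gamma$ carries $\mu$, and some convolution power $\mu^{*n}$, $n \geq 1$, is not singular with respect to $\Leb_H$.}}
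\end{equation}

\subsection{Measures modulo the hyperedges}

Let $\mathcal I$ be the $\sigma$-algebra of Borel sets $B$ with $B + \Gamma = B$. Let $\mathcal M$ be the space of restrictions to $\mathcal I$ of finite signed Borel measures, with the total variation norm on $\mathcal I$.

A finite measure on $\mathcal I$ that has a density with respect to a member of $\mathcal M$ is itself in $\mathcal M$. Hence $\mathcal M$ is closed under lattice operations and norm limits, and its non-negative members come from non-negative Borel measures. For $B \in \mathcal I$, the integrand in
\[
(\sigma * \tau)(B) = \int \tau(B - x)\, \sigma(\dd x)
\]
is $\mathcal I$-measurable and depends only on the restriction of $\tau$. So convolution is well defined on $\mathcal M$. It is commutative, preserves positivity, and satisfies $\|\sigma * \tau\| \leq \|\sigma\| \|\tau\|$.

In the next two lemmas, all norms, equalities and inequalities between measures are in $\mathcal M$. The first lemma is a variant of the classical construction of a finite invariant measure \cite[Section 3.4]{Krengel}. Put $\mu_n = \frac1n \sum_{t=1}^n \mu^{*t}$.

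\begin{lemma}
\label{lemma: idempotent}
Suppose that $\limsup_n \|\mu_n \wedge \pi\| > 0$ for a probability $\pi \in \mathcal M$. Then there is a probability $\rho \in \mathcal M$ with $\mu * \rho = \rho$ and $\rho * \rho = \rho$. It is a norm limit of finite convex combinations of the $\mu^{*t}$, $t \geq 1$.
\end{lemma}
\begin{proof}
Along a subsequence, the measures $\mu_n \wedge \pi$ have mass bounded away from zero, and their densities converge weakly in $L^2(\pi)$. By Mazur's lemma, there are a measure $\sigma \geq 0$, $\sigma \neq 0$, and finite convex combinations $\kappa_k$ of the $\mu_n$ with $n \geq k$, such that $\|(\sigma - \kappa_k)^+\| \to 0$. Note that $\|\mu * \kappa_k - \kappa_k\| \leq 2/k$. Let
\[
\mathcal D = \{\tau \in \mathcal M \mid \tau \geq 0,\ \|(\tau - \kappa_k)^+\| \to 0\}.
\]
Members of $\mathcal D$ have mass at most $1$, and $\mathcal D$ is closed under $\vee$ and under norm limits. An increasing sequence whose masses approach the supremum therefore converges to a greatest element $\rho$ of $\mathcal D$. Its mass $m$ is positive. We have $\mu * \rho \in \mathcal D$, so $\mu * \rho \leq \rho$. The masses agree, so $\mu * \rho = \rho$, and hence $\kappa_k * \rho = \rho$ for all $k$.

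We show that $m = 1$. Put $\rho_j = \rho \wedge \kappa_j$ and $\eta_j = \kappa_j - \rho_j \geq 0$, so that $\varepsilon_j = \|\rho - \rho_j\| \to 0$. Then
\[
\kappa_k * \kappa_j \geq \kappa_k * \rho_j + \rho_k * \eta_j.
\]
Fix $j$ and let $k \to \infty$. The left side differs from $\kappa_k$ by $o(1)$ in norm. The first term on the right is within $\varepsilon_j$ of $\rho$. The second tends to $\rho * \eta_j = \rho - \rho * \rho_j$, which is within $\varepsilon_j$ of $\rho - \rho * \rho$. Letting $j \to \infty$ shows that $\rho - \rho * \rho \geq 0$ and that $2\rho - \rho * \rho \in \mathcal D$. Thus $2m - m^2 \leq m$, which forces $m = 1$.

It follows that $\|\kappa_k - \rho\| \to 0$, and $\rho * \rho = \lim \kappa_k * \rho = \rho$.
\end{proof}

The second lemma is the Choquet--Deny argument in this setting.

\begin{lemma}
\label{lemma: dichotomy}
Let $\rho \in \mathcal M$ be a probability with $\rho * \rho = \rho$.
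\begin{enumerate}
\item[(i)] For each $B \in \mathcal I$, we have $\rho(B - y) = \rho(B)$ for $\rho$-almost every $y$. Consequently $\sigma * \rho = \|\sigma\| \rho$ whenever $0 \leq \sigma \leq \rho$.
\item[(ii)] For each $x \in \R^V$, the measure $\delta_x * \rho$ is either equal to $\rho$ or singular to it.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X, Y$ be independent with a Borel law that restricts to $\rho$, and let $h(y) = \rho(B - y)$. Since $\rho * \rho = \rho$, we have $\E\, h(X + y) = h(y)$ for all $y$, and $h(X+Y)$ has the law of $h(Y)$. Hence $\E[(h(X+Y) - h(Y))^2] = 0$. By symmetry, $h(X) = h(Y)$ almost surely. So $h(X)$ is almost surely equal to its mean $h(0)$, which proves (i).

For (ii), let $\sigma = \rho \wedge (\delta_x * \rho)$. Both $\sigma$ and $\delta_{-x} * \sigma$ are at most $\rho$. By (i), $\|\sigma\| \rho = \delta_{-x} * \sigma * \rho = \|\sigma\|\, \delta_{-x} * \rho$. So either $\sigma = 0$ or $\delta_x * \rho = \rho$.
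\end{proof}

\subsection{Necessity of Condition \eqref{eq:spread}}

On a locally compact group, an idempotent probability is a Haar measure. The usual proofs need a topology or a countably generated $\sigma$-algebra, and $\R^V/\Gamma$ has neither in a useful form. Instead we compare the masses of small balls around $X$, $Y$ and $X+Y$.

Given $\rho$ as in Lemma \ref{lemma: dichotomy}, choose a Borel probability $\nu$ that restricts to $\rho$ and is equivalent to all its $\Gamma$-translates. This is achieved by convolving any representative with a probability of full support on $\Gamma$. If $B$ is $\nu$-null, so is $B + \Gamma$. Hence a Borel measure is absolutely continuous, or singular, with respect to $\nu$ exactly when its restriction to $\mathcal I$ is so with respect to $\rho$.

\begin{lemma}
\label{lemma: stabiliser}
The set $J = \{x \mid \delta_x * \rho = \rho\}$ is a Borel subgroup of $\R^V$ containing $\Gamma$, and $\nu(J) = 1$.
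\end{lemma}
\begin{proof}
It is clear that $J$ is a group containing $\Gamma$. By Lemma \ref{lemma: dichotomy}, $\delta_x * \nu$ is equivalent to $\nu$ for $x \in J$, and singular to $\nu$ otherwise. The map $x \mapsto \|\delta_x * \nu - \nu\|$, with the norm taken over Borel sets, is lower semicontinuous. So $J$ is Borel, and $J \in \mathcal I$.

Suppose that $\nu(J) = 0$. Let $X, Y$ be independent with law $\nu$. The law of $X + Y$ agrees with $\nu$ on $\mathcal I$. By Thorisson's theorem \cite{Thorisson}, two laws that agree on $\mathcal I$ can be coupled so that the difference lies in $\Gamma$. So, on an extended probability space, there is $X'$ of law $\nu$ with $X' - (X + Y) \in \Gamma$.

Let $f_k(y)$ be the $\nu$-mass of the closed ball of radius $1/k$ around $y$. Fix $x$. By the Besicovitch differentiation theorem \cite[Chapter 2]{Mattila}, $f_k(x+y)/f_k(y)$ has a finite limit for $\nu$-almost every $y$, and this limit is zero if $x \notin J$. By Fubini's theorem, almost surely,
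\[
\frac{f_k(X+Y)}{f_k(X)} \to 0 \qquad \text{and} \qquad \frac{f_k(X+Y)}{f_k(Y)} \to 0.
\]
The law of $X+Y$ is absolutely continuous with respect to $\nu$, and $\Gamma$ is countable. So $f_k(X')/f_k(X+Y)$ has a finite limit almost surely. Therefore
\[
\P\big(f_k(X') < \min(f_k(X), f_k(Y))\big) \to 1.
\]
Let $c$ be a median of the common law of these three variables. The event above implies that $f_k(X') < c$, or that both $f_k(X)$ and $f_k(Y)$ exceed $c$. Its probability is thus at most $\frac12 + \frac14$, a contradiction. Hence $\rho(J) > 0$.

By Lemma \ref{lemma: dichotomy}(i), $\rho(J - y) > 0$ for $\rho$-almost every $y$. For such $y$, let $\sigma$ be the restriction of $\rho$ to $J - y$. Then $\sigma * \rho$ equals $\|\sigma\|\, \delta_{-y} * \rho$ by the definition of $J$, and equals $\|\sigma\| \rho$ by Lemma \ref{lemma: dichotomy}(i). So $y \in J$, and $\rho(J) = 1$.
\end{proof}

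\begin{lemma}
\label{lemma: necessity spread}
If Condition \eqref{eq:spread} fails, then $\dtv(m_n, \pi) \to 1$ for every initial buffer, every policy and every probability measure $\pi$ on $\R^V$.
\end{lemma}
\begin{proof}
Suppose that $\limsup_n \|m_n \wedge \pi\| > 0$. Restriction to $\mathcal I$ can only increase this overlap, and it turns $m_n$ into $\delta_z * \mu_n$. Apply Lemma \ref{lemma: idempotent} to $\delta_{-z} * \pi$, and let $\rho$, $\nu$ and $J$ be as above. From $\mu * \rho = \rho$ we get $1 = \int \rho(J - a)\, \mu(\dd a) = \mu(J)$.

Mackey's theorem \cite[Theorem 7.1]{Mackey} concerns a standard Borel group with a probability measure that is equivalent to all its translates. It states that the group has a second countable locally compact group topology, with the same Borel sets, in which the measure is equivalent to Haar measure. Give $J$ this topology. The inclusion $J \to \R^V$ is a Borel homomorphism, and is therefore continuous \cite[Appendix B]{Zimmer}.

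Like every locally compact abelian group, $J$ has an open subgroup isomorphic to $\R^k \times K$ with $K$ compact \cite[Theorem 2.4.1]{Rudin}. Since $\R^V$ has no non-trivial compact subgroup, $K$ is trivial. Thus $J$ is a countable union of translates of a linear subspace $W'$, and $\nu$ is equivalent to the sum of the Lebesgue measures on them.

The cosets of $W' + \Gamma$ in $J$ are countably many, belong to $\mathcal I$, and all have the same $\rho$-mass. So their number $q$ is finite, and $J \subseteq W' + q^{-1}\Gamma$. Since $\rho$ is a norm limit of convex combinations of powers of $\mu$, some $\mu^{*n}$ is not singular to $\nu$.

Finally, $W \subseteq W'$ because $\mu(J) = 1$. If the inclusion were strict, $\mu^{*n}$ would be carried by countably many translates of a proper subspace of $W'$, and would be singular to $\nu$. So $W = W'$, and Condition \eqref{eq:spread} holds.
\end{proof}

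\section{Prices}
\label{section: prices}

In this section we assume Condition \eqref{eq:spread}.

\subsection{The second condition}

The rational part used in Subsection \ref{subsection: example} is additive, although it is far from continuous. We now consider all such maps.

\begin{definition}
A \emph{price} is an additive map $\varphi : H \to \R$ that is linear on $W$ and satisfies $\varphi(e) \geq 0$ for all $e \in E$.
\end{definition}

A price is determined by its values on $W + \Gamma$, and extends uniquely when $q$ is replaced by a multiple. So the following condition does not depend on $q$.
\begin{equation}
\label{eq:drift}
\textrm{\parbox{.8\textwidth}{For every price $\varphi$, either $\varphi(A) = 0$ almost surely, or $\varphi(S(t)) \to +\infty$ almost surely.}}
\end{equation}

Prices become linear in a larger space. The group $H/W$ is finitely generated and torsion-free, so $H = W \oplus \Z b_1 \oplus \cdots \oplus \Z b_r$ for some vectors $b_i$. The \emph{lift} of $h = w + \sum_i n_i b_i$ is
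\[
\hat h = (w, n_1, \ldots, n_r) \in W \times \R^r.
\]
The element $h$ is a linear function of $\hat h$. Prices correspond to the linear forms on $W \times \R^r$ that are non-negative on the cone $\hat K$ generated by the $\hat e$, and we use the same letter for both. These forms make up a polyhedral cone, so it suffices to check Condition \eqref{eq:drift} on finitely many generators.

\begin{remark}
If $\varphi(A)$ is integrable, then $\varphi(S(t)) \to +\infty$ exactly when $\E\varphi(A) > 0$. Otherwise the question is decided by Erickson's integral test \cite{Erickson}. Since $\varphi$ need not be continuous, the second case can occur for bounded batches.
\end{remark}

\subsection{Necessity of Condition \eqref{eq:drift}}

\begin{lemma}
\label{lemma: necessity drift}
If Condition \eqref{eq:drift} fails, then $\dtv(m_n, \pi) \to 1$ for every initial buffer, every policy and every probability measure $\pi$ on $\R^V$.
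\end{lemma}
\begin{proof}
Let $\varphi$ violate the condition. The random walk $\varphi(S(t))$ is not identically zero and does not drift to $+\infty$. So it takes negative steps with positive probability, and its first passage time to $(0, \infty)$ has infinite mean \cite[Section XII.2]{Feller}. Fix $M > 0$ and choose $\ell$ with $\P(\varphi(S(\ell)) < -2M) > 0$. Then
\[
\theta = \min\{t \geq \ell \mid \varphi(S(t)) \geq -2M\}
\]
has infinite mean.

Call $t$ a \emph{visit} if $|\varphi(Z(t) - z)| \leq M$. Since $\varphi(e) \geq 0$ for all $e$, any two visits $s < t$ satisfy
\[
\varphi(S(t) - S(s)) \geq \varphi(Z(t) - Z(s)) \geq -2M.
\]
Let $t_0 = 0$, and let $t_{k+1}$ be the first visit at or after $t_k + \ell$. Then $t_{k+1} - t_k \geq \theta_k$, where $\theta_k$ is defined like $\theta$ from the arrivals after $t_k$. If $t_k = \infty$, take for $\theta_k$ an independent copy of $\theta$.

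The $t_k$ are stopping times, and $\theta_k$ is known by time $t_{k+1}$, so the $\theta_k$ are i.i.d. By the law of large numbers, $t_k/k \to \infty$ almost surely. Each interval $[t_k, t_{k+1})$ contains at most $\ell$ visits, so the visits have density zero.

Let $B_M = \{x \in z + H \mid |\varphi(x - z)| \leq M\}$. Bounded convergence gives $m_n(B_M) \to 0$. As $m_n$ is carried by $z + H$,
\[
\limsup_n \|m_n \wedge \pi\| \leq \pi\big((z + H) \setminus B_M\big).
\]
The right side tends to zero as $M \to \infty$.
\end{proof}

\section{A Harris recurrent policy}
\label{section: sufficiency}

We now assume both conditions. The policy waits until all the relevant prices are large, and then makes matchings that bring the lifted buffer back to a compact set.

\subsection{The usable matching types}
\label{subsection: usable}

Choose finitely many generators of the cone of prices. Let $L \subseteq W \times \R^r$ be the common kernel of those generators that vanish almost surely on $A$. Denote the other generators by $\varphi_i$, $i \in I$, and let $E_0 = \{e \mid \hat e \in L\}$. By duality,
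\[
F := \{x \in L \mid \varphi_i(x) \geq 0 \text{ for all } i \in I\} = \hat K \cap L.
\]
The generators defining $L$ are non-negative on every $\hat e$, so $F$ is the cone generated by the $\hat e$ with $e \in E_0$.

Almost surely, $\hat S(t)$ lies in $L$ for all $t$, and in the interior of $F$ relative to $L$ for large $t$. Hence the $\hat e$ with $e \in E_0$ span $L$. By Condition \eqref{eq:spread}, $L$ meets a translate of $W \times \{0\}$ in a set of positive measure, so it contains $W \times \{0\}$. Therefore $L = W \times L'$, where $L'$ is spanned by the $\Z^r$-components of the $\hat e$ with $e \in E_0$. It follows that
\[
H_0 = W + G\Z^{E_0}
\]
has finite index in $\{h \in H \mid \hat h \in L\}$. Let $H_1$ be the group generated by $H_0$ and those of its cosets that have positive $\mu$-mass. The group $H_1/H_0$ is finite, and $S(t)$ visits each of its elements infinitely often.

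\subsection{Waiting, rounding and ordering}

The first lemma is the usual time-reversal argument for ladder epochs, applied to several maps at once. It takes the place of moment assumptions.

\begin{lemma}
\label{lemma: ladder}
Let $\psi_1, \ldots, \psi_d$ be additive Borel maps on $H$ with $\psi_i(S(t)) \to +\infty$ almost surely. There is a stopping time $T \geq 1$ of the arrivals such that $\E T < \infty$ and $\psi_i(S(T)) \geq 1$ for all $i$.
\end{lemma}
\begin{proof}
Let $Q = \{y \mid \psi_i(y) \geq 1 \text{ for all } i\}$, so that $Q + Q \subseteq Q$. Choose $m$ such that $c = \P(S(mk) \in Q \text{ for all } k \geq 1)$ is positive. Call $k \geq 1$ a record if $S(mk) - S(ml) \in Q$ for all $0 \leq l < k$. Reversing the order of the increments shows that each $k$ is a record with probability at least $c$.

If $j$ is a record and $k > j$, then $k$ is a record exactly when $S(mk) - S(ml) \in Q$ for all $j \leq l < k$. So the records form a renewal process. By the elementary renewal theorem, its mean gap is at most $1/c$. Take for $T$ the first record multiplied by $m$.
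\end{proof}

Write $W_s$ for the closed Euclidean ball of radius $s$ around the origin in $W$.

\begin{lemma}
\label{lemma: rounding}
There is $R \geq 1$ such that every $y \in H_0$ with $\varphi_i(y) \geq R$ for all $i \in I$ can be written as $y = Gn + w$, with $n \in \N^{E_0}$ and $w \in W_R$.
\end{lemma}
\begin{proof}
Let $\Pi = \{\sum_{e \in E_0} \alpha_e \hat e \mid 0 \leq \alpha_e \leq 1\}$. The elements of $H_0$ whose lifts lie in $\Pi$ form a bounded set that meets finitely many cosets of $W$. In each such coset choose a point $Gk$ with $k \in \Z^{E_0}$. Let $M$ be an integer bounding the absolute values of all coordinates of these vectors $k$.

For $R$ large, the hypothesis gives $\hat y - M \sum_{e \in E_0} \hat e \in F$. Write this vector as $\sum_{e \in E_0} \alpha_e \hat e$ with $\alpha \geq 0$. Then $u = y - G(M\mathbf 1 + \lfloor \alpha \rfloor)$ belongs to $H_0$ and has its lift in $\Pi$. Take the vector $k$ chosen for the coset of $u$, and put $n = M\mathbf 1 + \lfloor \alpha \rfloor + k \geq 0$. Then $y - Gn = u - Gk$ lies in $W$ and is bounded independently of $y$. Increase $R$ to cover this bound.
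\end{proof}

The third lemma is an elementary rearrangement of Steinitz type. Let $\beta_v = \sum_{e \in E_0} |e_v|$.

\begin{lemma}
\label{lemma: ordering}
If $n \in \N^{E_0}$, $b \geq \beta$ and $b - Gn \geq \beta$, then the matchings counted by $n$ can be realised one after another from the buffer $b$.
\end{lemma}
\begin{proof}
List the pairs $(e, j)$ with $1 \leq j \leq n_e$ in non-decreasing order of $j/n_e$. Let $n'$ count an initial segment whose last ratio is $s$. Then $|s n_e - n'_e| \leq 1$ for all $e$, and so
\[
b - Gn' = (1-s) b + s(b - Gn) + G(sn - n') \geq \beta - \beta = 0. \qedhere
\]
\end{proof}

\subsection{Sufficiency of Conditions \eqref{eq:spread} and \eqref{eq:drift}}

\begin{lemma}
\label{lemma: sufficiency}
If $z$ is sufficient, some randomised stationary policy both stabilises and Harris-stabilises the model from $z$.
\end{lemma}
\begin{proof}
\emph{The policy.} Let $V_0$ be the set of classes with $A_v = 0$ almost surely. For $v \in V_0$, the $v$-coordinate vanishes on $W$ by minimality of $W$. We claim that $z_v \geq \beta_v$ for these classes. If $G$ has a negative entry, this is the assumption on $z$. Otherwise $x \mapsto x_v$ is a price that vanishes on $A$. It is then a combination of the generators defining $L$, so $\beta_v = 0$.

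We have $S_v(t) \to \infty$ for $v \notin V_0$. So, among the values of $S$, we can choose representatives $s_0, s_1, \ldots$ of the finitely many cosets of $H_0$ in $H_1$, such that $(s_j)_v = 0$ for $v \in V_0$ and $(s_j)_v \geq \beta_v + R$ for $v \notin V_0$. Put
\[
C = \bigcup_j (z + s_j + W_R), \qquad
\mathsf X = \{x \in z + H_1 \mid x \geq 0,\ x_v = z_v \text{ for } v \in V_0\}.
\]
Then $C \subseteq \mathsf X$ is compact, and $x \geq \beta$ for every $x \in C$.

For a buffer $b$ observed after an arrival, let $\mathcal N(b) = \{n \in \N^{E_0} \mid b - Gn \in C\}$ if $b \geq \beta$, and $\mathcal N(b) = \emptyset$ otherwise. At each step, the policy tosses a fair coin. If it shows heads and $\mathcal N(b) \neq \emptyset$, the policy picks $n \in \mathcal N(b)$ with probability proportional to $2^{-\|n\|_1}$ and realises it by Lemma \ref{lemma: ordering}. Otherwise it makes no matching. Given heads, each $n \in \mathcal N(b)$ has probability at least $2^{-|E| - \|n\|_1}$. The set $\mathsf X$ is absorbing and contains $z$.

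\emph{Return times.} Start from $x \in \mathsf X$, and let $\tau = \min\{t \geq 1 \mid Z(t) \in C\}$. No matching is made before $\tau$. Apply Lemma \ref{lemma: ladder} repeatedly to the $\varphi_i$, $i \in I$, and to the coordinates outside $V_0$. This gives times $T_k$, with i.i.d.\ increments of finite mean, such that all these maps are at least $k$ at $S(T_k)$.

There is $k_0(x)$, bounded on $C$, such that for $k \geq k_0(x)$ and all $i, j$,
\[
x + S(T_k) \geq \beta, \qquad \varphi_i\big(x + S(T_k) - z - s_j\big) \geq R.
\]
For one value of $j$ the argument of $\varphi_i$ lies in $H_0$. Lemma \ref{lemma: rounding} then shows that $\mathcal N(x + S(T_k)) \neq \emptyset$. So $\tau$ is at most the first such $T_k$ at which the coin shows heads. The coins are independent of the arrivals, whence
\[
\E_x \tau \leq (k_0(x) + 1)\, \E T_1.
\]
In particular the policy stabilises the model.

\emph{The set $C$ is petite.} By Condition \eqref{eq:spread}, some power of $\mu$ dominates a non-zero measure on a coset of $W$ with a bounded, compactly supported density. The convolution square of this density is continuous, and its further powers are bounded below on arbitrarily large balls. So there are $\ell \geq 1$, $a \in H_1$ and $c > 0$ such that $\mu^{*\ell} \geq c\, \Leb_H$ on $a + W_{2R+2}$. When $W = \{0\}$, this only says that $\mu^{*\ell}$ has an atom at $a$.

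Fix $j$. The walk $S$ visits every coset of $H_0$ in $H_1$ infinitely often, and $\varphi_i(S(t)) \to \infty$ for $i \in I$. So there are $t_j \geq 1$ and $d_j \in H_1$ such that $\P(S(t_j) \in d_j + W_1) > 0$ and such that $y_j = s_j + a + d_j - s_0$ satisfies the hypothesis of Lemma \ref{lemma: rounding}. Write $y_j = Gn_j + w_j$ accordingly. For $x = z + s_j + w$ with $w \in W_R$,
\begin{align*}
x + S(t_j + \ell) - Gn_j = z + s_0 &+ \big[w + w_j + S(t_j) - d_j\big] \\
&+ \big[S(t_j + \ell) - S(t_j) - a\big].
\end{align*}
On the event $S(t_j) \in d_j + W_1$, the first bracket lies in $W_{2R+1}$. The second is independent of it, and its law dominates $c\, \Leb_H$ on $W_{2R+2}$. So the law of the left side dominates a multiple of Lebesgue measure on $O = z + s_0 + W_1 \subseteq C$, uniformly in $w$.

Whenever the left side lies in $O$, we have $n_j \in \mathcal N(x + S(t_j + \ell))$, because $x \geq \beta$. The policy then idles for $t_j + \ell - 1$ steps and next chooses $n_j$, with conditional probability at least $2^{-t_j - \ell - |E| - \|n_j\|_1}$. Thus $P^{t_j + \ell}(x, \cdot)$ dominates a fixed multiple of Lebesgue measure on $O$. Averaging over $j$ shows that $C$ is petite. Together with the return times, this proves positive Harris recurrence on $\mathsf X$.
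\end{proof}

Lemmas \ref{lemma: necessity spread}, \ref{lemma: necessity drift} and \ref{lemma: sufficiency} give the main result.

\begin{theorem}
\label{theorem: main}
Let $G \in \R^{V \times E}$, and let $\mu$ be any probability measure on $\R_{\geq 0}^V$.
\begin{enumerate}
\item[(a)] If Conditions \eqref{eq:spread} and \eqref{eq:drift} hold, then from every sufficient initial buffer some randomised stationary policy both stabilises and Harris-stabilises the model.
\item[(b)] Otherwise, for every initial buffer, every policy and every probability measure $\pi$ on $\R^V$, we have $\dtv(m_n, \pi) \to 1$. In particular, no policy Harris-stabilises the model.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) also excludes positive Harris recurrence of any Markov chain of which $Z$ is a measurable function. So adding assignments or virtual queues to the state does not help. Its proof never uses the feasibility of matchings. Hence the theorem also holds under the rule of \cite{IV}, where only the net consumption of a time step is checked.
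\end{remark}

\section{Linear algebraic criterion}
\label{section: algebraic}

\subsection{The lifted conservation equation}

\begin{lemma}
\label{lemma: lifted}
Assume Condition \eqref{eq:spread}. If $\hat A$ is integrable, then Condition \eqref{eq:drift} is equivalent to the existence of $\lambda \in \R_{\geq 0}^E$ such that
\[
\sum_{e \in E} \lambda_e \hat e = \E \hat A \qquad \text{and} \qquad \hat A \in \operatorname{span}\{\hat e \mid \lambda_e > 0\} \text{ almost surely.}
\]
If $G$ is non-negative and $A$ is integrable, then Condition \eqref{eq:drift} implies that $\hat A$ is integrable.
\end{lemma}
\begin{proof}
Given such a $\lambda$, every price satisfies $\E\varphi(A) = \sum_e \lambda_e \varphi(e) \geq 0$. If equality holds, $\varphi$ vanishes on the types with $\lambda_e > 0$, and hence on $A$. So Condition \eqref{eq:drift} holds.

Conversely, in the notation of Subsection \ref{subsection: usable}, we have $\E\hat A \in L$ and $\varphi_i(\E\hat A) > 0$ for $i \in I$. Thus $\E\hat A - \varepsilon \sum_{e \in E_0} \hat e \in F$ for small $\varepsilon > 0$. This gives a solution $\lambda$ with support $E_0$, and the lifts of these types span $L$.

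For the last claim, $\hat S(t) = \sum_e \alpha_e(t) \hat e$ with $\alpha(t) \geq 0$ for all large $t$. Then $\sum_e \alpha_e(t) \|e\|_1 = \|S(t)\|_1 = O(t)$ almost surely. So $\hat A(t) = O(t)$ almost surely, and the Borel--Cantelli lemma gives integrability.
\end{proof}

Suppose that $A$ is integrable and that some power of $\mu$ is not singular to Lebesgue measure on $\R^V$. Then $W = H = \R^V$ and the lift is the identity. The lemma says that $\bar\mu$ is interior to the cone of the hyperedges, which is the criterion of \cite{II, IV}. For such laws, that criterion does give Harris recurrence from any sufficient initial buffer.

\subsection{Algebraic weights}

For an embedding $\sigma$ of a number field into $\mathbb C$, we apply $\sigma$ to vectors and matrices entry by entry.

\begin{theorem}
\label{theorem: galois}
Suppose that $\mu$ has finite support, and that the weights and the coordinates of the possible batches lie in a number field $\mathbb K \subset \R$. Then Conditions \eqref{eq:spread} and \eqref{eq:drift} hold if and only if there is $\lambda \in \R_{\geq 0}^E$ such that
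\[
\sigma(G)\lambda = \E\, \sigma(A) \qquad \text{for every embedding } \sigma : \mathbb K \to \mathbb C,
\]
and every possible batch is a rational linear combination of the types with $\lambda_e > 0$.
\end{theorem}
\begin{proof}
Here $W = \{0\}$, and Condition \eqref{eq:spread} says that every possible batch lies in the rational span of $E$. Both sides of the equivalence imply this, so we assume it.

The basis $b_1, \ldots, b_r$ of $H \subseteq \mathbb K^V$ is linearly independent over $\Q$. Since $\mathbb K \otimes_\Q \R \to \prod_\sigma \mathbb C$ is injective, the vectors $(\sigma(b_i))_\sigma$ are linearly independent over $\R$. So the lifted equation in Lemma \ref{lemma: lifted} is equivalent to the displayed system. Finally, lifts are integer vectors, and an integer vector lies in the real span of other integer vectors exactly when it lies in their rational span.
\end{proof}

For $\mathbb K = \Q$ and single arrivals of every class, this is the criterion in the form given by Mathieu \cite{Mathieu}.

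\begin{example}
In the model of Subsection \ref{subsection: example}, the conservation equation and its conjugate have the unique solution
\[
\lambda_4 = 2p - 1, \quad \lambda_3 = \frac{3 - 5p}{2}, \quad \lambda_2 = \lambda_3 + \lambda_4, \quad \lambda_1 = \lambda_3 + 2\lambda_4.
\]
The four columns form a basis of $\Q(\sqrt2)^2$ over $\Q$. The last two are both needed to express the two unit vectors. So the criterion is $\lambda_3, \lambda_4 > 0$, that is, $1/2 < p < 3/5$.
\end{example}

\subsection{Dependence on the batch law}

Unlike the criterion of \cite{II}, the criterion for Harris recurrence is not a function of the arrival rates. In both examples below the batches are bounded, and the buffer can be kept bounded.

\begin{example}
Let $G = \operatorname{diag}(1, \sqrt2)$, and let $A_1, A_2$ be uniform on $[0,1]$. If they are independent, both conditions hold. If $A_1 = A_2$, then $W$ is the diagonal and $H = W \oplus G\Z^2$. The price $u(1,1) + Gn \mapsto -u$ violates Condition \eqref{eq:drift}. So the correlation between classes matters, even with the marginal laws fixed.
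\end{example}

\begin{example}
Take one class and $A = \sum_{k \geq 1} \varepsilon_k 2^{-k^2}$, with independent fair bits $\varepsilon_k$. The law has no atom, so $W = \R$. For every $k$, the measure $\mu^{*n}$ is carried by $(n+1)^k$ intervals of length $n2^{-k^2}$, so it is singular. Condition \eqref{eq:spread} fails for \emph{every} finite set of matching types.
\end{example}

\section{Rates of weak convergence}
\label{section: rates}

When convergence in total variation is impossible, one may still hope for fast convergence in a weaker metric. Let $d_1$ denote the Wasserstein distance of order $1$.

\begin{theorem}
\label{theorem: rate}
In the setting of Theorem \ref{theorem: galois}, let $G$ be non-negative and let $D$ be the degree of $\mathbb K$. Suppose that Condition \eqref{eq:spread} or \eqref{eq:drift} fails. Then for every initial buffer, every policy, every probability measure $\pi$ and every $\varepsilon > 0$,
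\[
\limsup_{t \to \infty}\ t^{D - 1 + \varepsilon}\, d_1\big(\P(Z(t) \in \cdot), \pi\big) = \infty.
\]
For each $D \geq 2$, there are such a model, a policy and a measure $\pi$ for which this distance is $O(t^{-(D-1)})$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Write $\pi_t$ for the law of $Z(t)$. The weights are non-negative and the batches are bounded, so $\|N(t)\|_1 = O(t)$ with a deterministic constant. Choose a positive integer $d$ that turns all weights and batch coordinates into algebraic integers.

Two distinct values available to $Z(1), \ldots, Z(t)$ differ in some coordinate by a number $\alpha$, where $d\alpha$ is a non-zero algebraic integer whose conjugates are $O(t)$. Its norm has absolute value at least $1$, so $|\alpha| \geq c\, t^{-(D-1)}$. Hence
\[
\dtv(\pi_s, \pi_{s'}) \leq c^{-1} t^{D-1} d_1(\pi_s, \pi_{s'}) \qquad (s, s' \leq t).
\]
If $d_1(\pi_t, \pi) = O(t^{-(D-1)-\varepsilon})$, then $\dtv(\pi_s, \pi_{2^j}) = O(2^{-j\varepsilon})$ for $2^j \leq s \leq 2^{j+1}$. So $\pi_t$ converges in total variation, contrary to Theorem \ref{theorem: main}(b).

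\emph{Sharpness.} Let $k = D - 1$ and $\theta = 2^{1/D}$. Take one class, types $0, \ldots, k$ with weights $1, \theta, \ldots, \theta^k$, an empty initial buffer, and the constant batch $a = 2D - \theta$. The coefficient of $\theta$ in this basis is a price with value $-1$ on the batch, so Condition \eqref{eq:drift} fails.

Draw $U_1, \ldots, U_k$ independently from a density $g \in C^\infty(\R)$ supported in $[0,1]$, and put
\[
N_j(t) = \lfloor tU_j \rfloor \quad (1 \leq j \leq k), \qquad N_0(t) = \Big\lfloor at - \sum_{j=1}^k \theta^j N_j(t) \Big\rfloor.
\]
Each $N_j$ with $j \geq 1$ grows by at most one per step, and $a > \sum_{j=1}^k \theta^j$. So $N_0$ is non-decreasing and this is a policy. The buffer $Z(t)$ is the fractional part of $at - \sum_{j=1}^k \theta^j N_j(t)$.

For an integer $m$, let $\langle m \rangle = \max_{1 \leq j \leq k} \operatorname{dist}(m\theta^j, \Z)$, and let $c_m$ be the $m$-th Fourier coefficient of $\pi_t$ on $\R/\Z$. The $D$-th differences of the sequence $n \mapsto \P(\lfloor tU_j \rfloor = n)$ have $\ell^1$-norm at most $t^{-D}\|g^{(D)}\|_1$. Summation by parts gives
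\[
|c_m| = O\big(\min\{1, (t\langle m \rangle)^{-D}\}\big).
\]
By Perron's theorem \cite[Chapter V]{Cassels}, $\langle m \rangle \geq c\, m^{-1/k}$ for $m \geq 1$. So, for each integer $i \geq 0$, the integers $m \geq 0$ with $\langle m \rangle \leq 2^i/t$ are at least $c'(t/2^i)^k$ apart. The sum of $1/m$ over those in $[1, t^k]$ is therefore $O((i+1)2^{ik}t^{-k})$. Consequently
\[
\sum_{m=1}^{t^k} \frac{|c_m|}{m} = O\Big(t^{-k} \sum_{i \geq 0} (i+1) 2^{i(k - D)}\Big) = O(t^{-k}).
\]
The Erd\H{o}s--Tur\'an inequality \cite[Chapter 2]{KN} bounds $\sup_{0 \leq x \leq 1} |\pi_t([0,x]) - x|$ by a constant times $t^{-k} + \sum_{m \leq t^k} |c_m|/m$. This supremum bounds $d_1(\pi_t, \pi)$ for the uniform law $\pi$ on $[0,1]$.
\end{proof}

\section{Continuous-time matchings}
\label{section: continuous}

As in \cite[Section 8]{II}, let $S$ now be a subordinator in $\R_{\geq 0}^V$. A policy is a non-decreasing, right-continuous $\N^E$-valued process of feasible matchings, adapted to a filtration with respect to which $S$ has independent increments. Put $m_T = \frac1T \int_0^T \P(Z(t) \in \cdot) \dd t$. Let $\mu$ be the law of $S(\xi)$, where $\xi$ is an independent exponential variable of mean $1$.

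\begin{theorem}
\label{theorem: continuous}
If $(G, \mu)$ satisfies Conditions \eqref{eq:spread} and \eqref{eq:drift}, then from every sufficient initial buffer there is a policy that acts at the points of an independent Poisson process, is positive Harris recurrent at these points, and makes $m_T$ converge in total variation. Otherwise, $\dtv(m_T, \pi) \to 1$ for every initial buffer, every policy and every probability measure $\pi$.
\end{theorem}
\begin{proof}
Let $0 = \xi_0 < \xi_1 < \cdots$ be the points of a Poisson process of rate $1$. The increments of $S$ between them are i.i.d.\ with law $\mu$, and $\E|\xi_n - n| \leq \sqrt n$. It suffices to consider integer $T = n$.

Suppose that the conditions hold, and apply the policy of Theorem \ref{theorem: main}(a) at the times $\xi_k$. The expected occupation measure of $Z$ on $[\xi_k, \xi_{k+1})$ is $\P(Z(\xi_k) \in \cdot) * \mu$. So $m_n$ is within $n^{-1/2}$ in norm of the average of these measures over $k < n$. This average converges in total variation.

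Suppose that a condition fails. Given a policy, take the Poisson process independent of the whole system. Then $Z(\xi_k)$ is the buffer of a discrete-time policy for $(G, \mu)$. The densities of $\xi_1, \ldots, \xi_n$ add up to $\P(\xi_n > t)$, so
\[
\Big\| m_n - \frac1n \sum_{k=1}^n \P(Z(\xi_k) \in \cdot) \Big\| \leq \frac1n \int_0^\infty \big|\P(\xi_n > t) - \mathbf 1_{t < n}\big| \dd t \leq n^{-1/2}.
\]
Theorem \ref{theorem: main}(b) completes the proof.
\end{proof}

\begin{remark}
For stability, \cite{II} allows periodic review with any period. For Harris recurrence the period matters. With one class, one type of weight $1$ and the flow $S(t) = t$, the chain at the review times can be made positive Harris recurrent exactly when the period is rational.
\end{remark}

\section{Conclusion}
\label{section: conclusion}

We have found the exact limit to which stability in weighted hypergraph matching can be strengthened to positive Harris recurrence, given a sufficient initial buffer. For integrable laws that are spread out on $\R^V$, the known criterion already suffices. In general, the arithmetic of the weights and batches imposes further conditions. When these fail, no policy reaches a steady state in total variation, even if the buffer stays bounded.

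Two questions remain. Our policy is randomised, and we do not know whether a deterministic stationary policy always suffices. For non-negative weights, it would also be of interest to know whether $L_+$-MaxWeight \cite{II} is Harris recurrent whenever some policy is.

\end{document}
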